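# A Functional Central Limit Theorem for Robust Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limit law of the error curve of online kernel regression with a constant step size $\eta$ and a robust, possibly non-convex loss of fixed scale. The noise is symmetric and needs no moments. When the noise is independent of the input, the error of the last iterate, divided by $\sqrt\eta$, converges to a multiple of the Gaussian process whose covariance is the kernel itself. The limit does not depend on the input distribution. Convergence holds in a given Banach space if and only if this process lives in that space, so no condition on entropy, eigenvalues or eigenfunctions is needed. We also identify the limit for heteroscedastic noise, and we obtain asymptotically exact simultaneous confidence bands from one pass over the data, without resampling. The main tool is a dimension-free linearization of the algorithm, valid in every norm and for every input sequence.

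**Keywords and Phrases:** Online learning, Robust regression, Functional central limit theorem, Confidence band, Reproducing kernel Hilbert space

**Mathematics Subject Classification:** 62L20, 60F17, 62G15, 62G35

## 1 Introduction

Online kernel methods process each observation once, and a robust loss limits the damage that any single observation can do. Their theory mostly bounds the size of the error. To attach a confidence band to the output, one needs the distribution of the whole error curve.

Let $K$ be a positive semi-definite kernel on a set $\mathcal X$, with reproducing kernel Hilbert space (RKHS) $\mathcal H_K$, and write $K_x=K(x,\cdot)$. Guo, Christmann and Shi [4] consider the losses $\mathcal L_\sigma(u)=W(u^2/\sigma^2)$, built from a windowing function $W$ and a scale $\sigma>0$. Up to a constant factor, the derivative of such a loss is $\psi(u)=uW'(u^2/\sigma^2)$. Standard examples are the following, of which the last three are non-convex.

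- Fair loss: $\psi(u)=u/(2+2|u|/\sigma)$.
- Cauchy loss: $\psi(u)=u/(2+u^2/\sigma^2)$.
- Welsch loss: $\psi(u)=\frac u2\exp(-u^2/(2\sigma^2))$.
- Geman–McClure loss: $\psi(u)=u/(1+u^2/\sigma^2)^2$.

**Definition 1.** Given independent samples $(x_t,y_t)$ from a distribution $\rho$ on $\mathcal X\times\mathbb R$ and a step size $\eta>0$, robust online learning sets $f_1=0$ and
$$f_{t+1}=f_t-\eta\,\psi(f_t(x_t)-y_t)K_{x_t},\qquad 1\le t\le T.\tag{1}$$

It is shown in [4] that $f_{T+1}$ approaches the regression function $f_\rho$ at the optimal rate in $\mathcal H_K$, provided the outputs are bounded and $\sigma$ grows as a power of $T$. The RKHS norm is of interest there because it controls the error and its derivatives uniformly. We ask the next question: *what does the random curve $f_{T+1}-f_\rho$ look like?*

For many nonparametric estimators there is no limiting curve, because the normalized errors at distinct points become independent. Algorithm (1) behaves differently. For fixed $\sigma$ and symmetric noise $\epsilon$ independent of the input, we prove that
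$$\frac{f_{T+1}-f_\rho}{\sqrt\eta}\ \Longrightarrow\ \sqrt{\frac{\mathbb E\psi(\epsilon)^2}{2\,\mathbb E\psi'(\epsilon)}}\;G,$$
where $G$ is the centered Gaussian process with covariance $K$. For example, if $K(x,x')=\min\{x,x'\}$ on $[0,1]$, the limit is a Brownian motion for every input distribution of full support.

Section 2 states the results, and Section 3 compares them with earlier work. Section 4 contains the error decomposition and the linear estimates. The theorems are proved in Section 5.

## 2 Main Results

We assume that $K$ is measurable, that $\mathcal H_K$ is separable, and that $\kappa=\sup_x\sqrt{K(x,x)}<\infty$. Let $\rho_{\mathcal X}$ be the input distribution, $\|\cdot\|_\rho$ the norm of $L^2_{\rho_{\mathcal X}}$, and $L_Kf=\int f(x)K_x\,d\rho_{\mathcal X}(x)$.

**Assumption 1.** The function $\psi$ is odd and continuously differentiable. The quantities $\|\psi\|_\infty$, $\|\psi'\|_\infty$ and the Lipschitz constant of $\psi'$ are at most $M$.

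All four losses above satisfy this assumption.

**Assumption 2.** We have $y=f_\rho(x)+\epsilon$, where the law of $\epsilon$ given $x$ is symmetric. With
$$m_x(u)=\mathbb E[\psi(u-\epsilon)\mid x],\qquad a(x)=\mathbb E[\psi'(\epsilon)\mid x],\qquad b(x)=\mathbb E[\psi(\epsilon)^2\mid x],$$
we have $\inf_xb(x)>0$ and
$$\mu(R):=\inf_{x}\ \inf_{0<|u|\le R}\frac{m_x(u)}{u}>0\qquad\text{for every }R>0.\tag{2}$$

In particular $a_0\le a(x)\le M$, where $a_0=\mu(1)$. Condition (2) does not require $m_x$ to be monotone.

For the four losses, Assumption 2 holds at every scale $\sigma$ in the following model. Let $\epsilon=s(x)\epsilon_0$, where $s$ is bounded away from $0$ and $\infty$, and $\epsilon_0$ is independent of $x$ with a symmetric unimodal density. Such a density is a mixture of uniform densities on intervals $[-\lambda,\lambda]$. For uniform noise on $[-\lambda,\lambda]$ and $u>0$,
$$m(u)=\frac1{2\lambda}\int_{|u-\lambda|}^{u+\lambda}\psi>0,\qquad m'(0)=\frac{\psi(\lambda)}\lambda>0.$$
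Continuity and compactness in $(u,s)$ then give the uniform lower bounds. Thus Cauchy noise, for instance, is allowed. When the conditional mean exists, it equals $f_\rho$.

**Assumption 3.** $f_\rho=L_K^rg_\rho$ for some $g_\rho\in L^2_{\rho_{\mathcal X}}$ and $\frac12<r\le1$.

We regard $f_\rho$ as the element $L_K^{r-1/2}(L_K^{1/2}g_\rho)$ of $\mathcal H_K$. Smoother targets satisfy the assumption with $r=1$.

To treat all norms at once, let $J$ be a bounded linear map from $\mathcal H_K$ to a separable Banach space $\mathbb B$. Fix $\alpha\in[0,1]$ and $C_J$ such that
$$\|Jf\|\le C_J\|f\|_K^{\alpha}\|f\|_\rho^{1-\alpha},\qquad f\in\mathcal H_K.\tag{3}$$
This is no restriction, since $\alpha=1$ is always possible. With independent standard Gaussian variables $g_k$, define the Gaussian width
$$w(J)=\sup\,\mathbb E\Big\|\sum_k g_kJh_k\Big\|,$$
where the supremum is over finite orthonormal systems $(h_k)$ in $\mathcal H_K$.

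We call $J$ *radonifying* if $G_J=\sum_kg_kJh_k$ converges almost surely in $\mathbb B$ for an orthonormal basis $(h_k)$. The inclusion into $L^2_{\rho_{\mathcal X}}$ is always radonifying. For a continuous kernel on a compact metric space, the inclusion into $C(\mathcal X)$ is radonifying exactly when the Gaussian process $G$ with covariance $K$ has a continuous version, and then $G_J$ is that version.

Finally, put $v(x)=b(x)/(2a(x))$ and define operators on $\mathcal H_K$ by
$$L_af=L_K(af),\qquad L_bf=L_K(bf),\qquad \Sigma=\int_0^\infty e^{-uL_a}L_b\,e^{-uL_a}\,du.\tag{4}$$
The integral is understood in the weak sense.

**Theorem 1.** *Suppose that Assumptions 1–3 hold and that $L_K$ is injective on $\mathcal H_K$. Let $\eta=\eta_1T^{-\theta}$, where $\eta_1>0$ and*
$$0<\theta<\frac{2r-\alpha}{2r-\alpha+1}.\tag{5}$$
*For $X_T=\eta^{-1/2}J(f_{T+1}-f_\rho)$, the following are equivalent.*

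1. *$J$ is radonifying.*
2. *$X_T$ converges in law in $\mathbb B$.*
3. *The sequence $(X_T)$ is tight in $\mathbb B$.*

*The limit is then centered Gaussian with covariance $J\Sigma J^*$. Moreover,*
$$(\inf v)\,I\preceq\Sigma\preceq(\sup v)\,I.$$
*In particular, if $v$ is constant, the limit is $\sqrt v\,G_J$, whatever the input distribution.*

Injectivity holds when $K$ is continuous and $\rho_{\mathcal X}$ has full support.

Under the capacity condition $\operatorname{Tr}(L_K^\beta)<\infty$, the step size that is optimal in $\mathcal H_K$ in [4] has $\theta=(2r+\beta-1)/(2r+\beta)$. It satisfies (5) exactly when $\alpha+\beta<1$. This covers $L^2_{\rho_{\mathcal X}}$ for every $\beta<1$. It also covers $C^n([0,1]^d)$ for Sobolev kernels of order $s>n+d$ and input densities bounded above and below, where one can take $\alpha=(n+d/2)/s$ and $\beta$ close to $d/(2s)$. In these cases the limit theorem holds at the step size of [4], with no undersmoothing.

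**Corollary 1.** *Let $K\ne0$ be continuous on a compact metric space, let $G$ have continuous paths, and let $\rho_{\mathcal X}$ have full support. Suppose that Assumptions 1–3 hold with $\epsilon$ independent of $x$. Choose $\eta$ as in Theorem 1 for the inclusion into $C(\mathcal X)$, and set*
$$\hat v=\frac{\sum_{t\le T}\psi(f_t(x_t)-y_t)^2}{2\sum_{t\le T}\psi'(f_t(x_t)-y_t)},$$
*with $\hat v=0$ if the denominator is not positive. If $0<\varepsilon<1$ and $q_\varepsilon$ is the $(1-\varepsilon)$-quantile of $\|G\|_\infty$, then*
$$\mathbb P\Big(|f_{T+1}(x)-f_\rho(x)|\le q_\varepsilon\sqrt{\eta\hat v}\ \text{ for all }x\in\mathcal X\Big)\longrightarrow1-\varepsilon.$$

The critical value depends only on the kernel and the level, so the band costs two running sums. For $K(x,x')=\min\{x,x'\}-xx'$ on $[0,1]$, it is the Kolmogorov–Smirnov critical value.

Theorem 1 rests on a non-asymptotic linearization. Put $z_1=\ell_1=0$ and
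$$\begin{aligned}z_{t+1}&=z_t-\eta\,\psi(z_t(x_t)-\epsilon_t)K_{x_t},\\ \ell_{t+1}&=\ell_t-\eta\,\big(a_t\ell_t(x_t)-\psi(\epsilon_t)\big)K_{x_t}.\end{aligned}\tag{6}$$
Here $a_t=a(x_t)$. Thus $z_t$ is the error of algorithm (1) when it is started at the target, and $\ell_t$ is its linear counterpart.

**Theorem 2.** *Suppose that Assumption 1 holds. Let $T\ge3$, let $x_1,\dots,x_T$ be arbitrary fixed points, and let $\epsilon_1,\dots,\epsilon_T$ be independent and symmetric with $a_t=\mathbb E\psi'(\epsilon_t)\ge a_0>0$. There are $c,C>0$, depending only on $\kappa$, $M$ and $a_0$, with the following property. If $\eta\log^2T\le c$, then for every $J$,*
$$\mathbb E\|J\ell_{T+1}\|\le Cw(J)\sqrt\eta,\qquad \mathbb E\|J(z_{T+1}-\ell_{T+1})\|\le Cw(J)\,\eta\log^2T.$$
*Furthermore, $\max_{t\le T}|z_t(x_t)|\le C\sqrt\eta\log T$ with probability at least $1-T^{-3}$.*

The number of steps enters only through its logarithm, although individual steps can be expansive and no spectral gap is assumed. The same analysis gives a bound that is uniform over input distributions.

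**Theorem 3.** *Suppose that Assumptions 1–3 hold. Let $\eta=\eta_1T^{-\theta}$ with $0<\theta<1$, and let $0<\varepsilon<1$. For $T\ge T_0$, with probability at least $1-\varepsilon$,*
$$\|J(f_{T+1}-f_\rho)\|\le C\Big(w(J)\sqrt\eta+C_J(\eta T)^{\alpha/2-r}\Big).$$
*The constants $C$ and $T_0$ depend only on $\kappa,M,\mu(\cdot),r,\theta,\eta_1,\varepsilon$ and an upper bound for $\|g_\rho\|_\rho$.*

If $G$ has bounded paths, the choice $\alpha=1$, $\theta=(2r-1)/(2r)$ gives the rate $T^{-(2r-1)/(4r)}$ in the supremum norm, with no logarithmic factor.

No estimator has a better rate uniformly over the stated class. To see this, take $\mathcal X=\{0,1\}$, $K(x,x')=\mathbb 1_{\{x=x'\}}$, standard Gaussian noise, and $\rho_{\mathcal X}\{1\}=\lambda=T^{-1/(2r)}$. The two targets $\pm\lambda^{r-1/2}K_1$ have $\|g_\rho\|_\rho=1$, and the Kullback–Leibler divergence between their sample laws is $2$. By Le Cam's two-point bound, every estimator has error at least $\lambda^{r-1/2}=T^{-(2r-1)/(4r)}$ with probability at least $e^{-2}/4$ for one of them.

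## 3 Discussion on Related Work

Ying and Pontil [19] analyzed the last iterate with constant step size for least squares, and [4] did so for robust losses. The proof in [4] treats (1) as a perturbation of least squares and adds up the norms of the perturbations. This is why $\sigma$ must grow with $T$. The supremum norm rate that follows from [4] is $T^{-(2r-1)/(4r+2\beta)}$. In our setting, Theorem 3 removes $\beta$ from this exponent and Theorem 1 gives the limit law, with fixed $\sigma$ and unbounded noise. On the other hand, [4] allows asymmetric noise and benefits from $r>1$, while our results do neither.

In finite dimensions, Gaussian limits for small constant steps are classical; see Pflug [10], and [7, 12] for recent quantitative results. The observation that the stationary covariance of the least-mean-squares algorithm is nearly a multiple of the identity goes back at least to Widrow et al. [18]. It is the finite-dimensional precursor of the identity $\Sigma=vI$. Hilbert space limit theorems such as Walk's [16] require the spectrum of the linearized drift to stay away from zero. Here the drift $L_a$ is compact, and for infinite-dimensional $\mathcal H_K$, Theorem 1 shows that there is no limit in $\mathcal H_K$ itself.

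For batch kernel methods, Hable [5] proves a functional limit theorem with non-vanishing regularization, and Dombry and Duchamps [3] prove one for kernel gradient flow. These results are centered at the population version of the estimator, whereas ours is centered at $f_\rho$. Singh and Vijaykumar [13] point out that the Donsker property fails for kernel ridge regression as the regularization vanishes. They construct bands for bounded noise by Gaussian coupling and a bootstrap. Cheng, Chen and Lin [2] construct bands for kernel gradient flow.

The closest work on online inference is that of Liu, Shang and Yang [8]. They treat the averaged least squares iterate with Gaussian noise, uniformly bounded Lipschitz eigenfunctions and two-sided polynomial eigenvalue decay. Their Gaussian approximation depends on the input distribution and is calibrated by an online bootstrap. Corollary 1 needs none of these conditions and no bootstrap, and it allows non-convex losses. The price is the width $\sqrt\eta$. For smooth kernels and regular input distributions, averaged or batch estimators can give narrower bands. To our knowledge, Theorem 1 is the first functional limit theorem for the error of an online kernel estimator that holds under a necessary and sufficient condition on the kernel.

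Several ingredients of the proof are borrowed. The energy inequality in Lemma 4.1 is the $H^\infty$ property of the least-mean-squares algorithm, due to Hassibi, Sayed and Kailath [6]. Step 2 of Proposition 5.1 is a variant of the hole-filling argument from elliptic regularity [17]. The probabilistic inequalities come from [1, 11, 14]. The main new step is an operator norm bound for the response of the non-convex recursion to sign changes of the noise. Pisier's inequality converts this one Hilbert space estimate into an estimate in every norm.

## 4 Preliminaries: Error Decomposition and Basic Estimates

With $z_t$ and $\ell_t$ as in (6), we write
$$f_t-f_\rho=\ell_t+(z_t-\ell_t)+\Delta_t.\tag{7}$$
The first term produces the Gaussian limit, and the second is the nonlinear remainder. The third carries the initial error. It satisfies $\Delta_1=-f_\rho$ and
$$\Delta_{t+1}=\Delta_t-\eta\Big(\int_0^1\psi'\big(z_t(x_t)+\lambda\Delta_t(x_t)-\epsilon_t\big)\,d\lambda\Big)\Delta_t(x_t)K_{x_t}.\tag{8}$$

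We use the following known facts. Let $e_1,\dots,e_T$ be the standard basis of $\mathbb R^T$, with $T\ge3$, and let $\varsigma,\varsigma'$ be independent uniform elements of $\{-1,1\}^T$.

*Radonifying operators* [9]. The map $J$ is radonifying if and only if $JJ^*$ is the covariance of a Gaussian Borel measure on $\mathbb B$. In that case $w(J)<\infty$, and $JV$ is radonifying for every bounded operator $V$ on $\mathcal H_K$. Also $w(J(I-\Pi_n))\to0$, where $\Pi_n$ projects onto the first $n$ vectors of an orthonormal basis. For any $J$ and any linear map $V:\mathbb R^T\to\mathcal H_K$,
$$\mathbb E\|JV\varsigma\|\le\sqrt{\pi/2}\,\|V\|\,w(J).\tag{9}$$
This follows by comparing signs with Gaussians, taking the singular value decomposition of $V$, and applying the contraction principle. In particular, $\|J\|\le\sqrt{\pi/2}\,w(J)$.

*Functions of signs.* Let $\partial_sF$ be the change in $F$ when the $s$-th sign is reversed. Pisier's inequality [11] states that for $F:\{-1,1\}^T\to\mathbb B$,
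$$\mathbb E\|F-\mathbb EF\|\le C\log T\;\mathbb E\Big\|\sum_s\varsigma_s'\,\partial_sF(\varsigma)\Big\|.\tag{10}$$
For real $F$ and $q\ge2$, [1, Theorem 2] gives
$$\|F-\mathbb EF\|_{L^q}\le C\sqrt q\,\Big\|\Big(\sum_s(\partial_sF)^2\Big)^{1/2}\Big\|_{L^q}.\tag{11}$$
Both constants are universal.

*Matrix Azuma inequality* ([14, Theorem 7.1], applied to self-adjoint dilations). Let $\gamma_t$ be real martingale differences with $|\gamma_t|\le1$. Let $B_t$ be fixed $d_1\times d_2$ matrices with $\|\sum B_tB_t^*\|\le s^2$ and $\|\sum B_t^*B_t\|\le s^2$. Then
$$\mathbb P\Big(\Big\|\sum_t\gamma_tB_t\Big\|\ge u\Big)\le(d_1+d_2)e^{-u^2/(8s^2)}.\tag{12}$$

We now turn to the linear recursion. Fix the inputs and numbers $a_t\in[a_0,M]$. For $\xi\in\mathbb R^T$, consider
$$h_{t+1}=h_t+\eta\big(\xi_t-a_th_t(x_t)\big)K_{x_t}.\tag{13}$$
When $h_1=0$, define $\mathcal A\xi=h_{T+1}$ and $\mathcal G\xi=(h_t(x_t))_{t\le T}$. The matrix $\mathcal G$ is strictly lower triangular. For a matrix $U$, let $[U]$ denote the largest Euclidean norm of a row or a column.

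**Lemma 4.1.** *If $\eta\kappa^2M\le1$, every solution of (13) satisfies*
$$\|h_{t+1}\|_K^2+\eta a_th_t(x_t)^2\le\|h_t\|_K^2+\eta\xi_t^2/a_t.\tag{14}$$
*Consequently,*
$$\|\mathcal A\|\le\sqrt{\eta/a_0},\qquad\|\mathcal Ae_s\|_K\le\kappa\eta,\qquad\|\mathcal G\|\le1/a_0,\qquad[\mathcal G]\le\kappa\sqrt{\eta/a_0}.$$

*Proof.* Put $u=h_t(x_t)$ and $p=\xi_t-a_tu$. Then
$$\|h_{t+1}\|_K^2-\|h_t\|_K^2=2\eta pu+\eta^2p^2K(x_t,x_t)\le\frac\eta{a_t}(2a_tpu+p^2)=\frac\eta{a_t}(\xi_t^2-a_t^2u^2).$$
Summing from $h_1=0$ gives the bounds on $\|\mathcal A\|$ and $\|\mathcal G\|$. It also bounds the rows of $\mathcal G$, because $|h_t(x_t)|\le\kappa\|h_t\|_K$. If $\xi=e_s$, then $h_{s+1}=\eta K_{x_s}$, and summing over $t>s$ gives
$$\|\mathcal Ae_s\|_K^2+\eta a_0\|\mathcal Ge_s\|^2\le\eta^2\kappa^2.$$
This proves the remaining bounds. ∎

For random inputs we also need the averaged recursion. Put $S=I-\eta L_a$ and $\tau_k=1+\eta k$.

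**Lemma 4.2.** *Suppose that Assumptions 1–3 hold and $\eta\le\min\{1,(\kappa^2M)^{-1}\}$. For $k\ge0$, $h\in\mathcal H_K$ and $\varphi\in L^2_{\rho_{\mathcal X}}$,*
$$\|S^kh\|_\rho\le C\tau_k^{-1/2}\|h\|_K,\qquad\|S^kL_K\varphi\|_K\le C\tau_k^{-1/2}\|\varphi\|_\rho,\qquad\|S^kL_K\varphi\|_\rho\le C\tau_k^{-1}\|\varphi\|_\rho,$$
$$\|S^kf_\rho\|_K\le C\tau_k^{1/2-r},\qquad\|S^kf_\rho\|_\rho\le C\tau_k^{-r}.$$
*Moreover, for $\gamma\in\{\frac12,1\}$, $0<p\le1$ and $s>p$,*
$$\eta\sum_{t=1}^n\tau_{n-t}^{-\gamma}\tau_t^{-s}\le C_{p,s}\,\tau_n^{1-\gamma-p}.\tag{15}$$

*Proof.* We have $0\preceq S\preceq I$ and $a_0L_K\preceq L_a$. For $0<\gamma\le\frac12$, the Löwner–Heinz inequality gives $L_K^{2\gamma}\preceq CL_a^{2\gamma}$. Hence, on $\mathcal H_K$,
$$\|S^kL_K^\gamma\|=\|L_K^\gamma S^k\|\le C\|L_a^\gamma S^k\|\le C\tau_k^{-\gamma}.$$
The five bounds follow from $\|h\|_\rho=\|L_K^{1/2}h\|_K$ and $\|L_K^{1/2}\varphi\|_K\le\|\varphi\|_\rho$. For the third and fifth, first write $S^k=S^{\lfloor k/2\rfloor}S^{\lceil k/2\rceil}$.

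For (15), split the sum at $n/2$. With $I_s=1+\int_1^{\tau_n}u^{-s}du$, the left side is at most $C(\tau_n^{-\gamma}I_s+\tau_n^{-s}I_\gamma)$. It remains to note that $I_s\le C\tau_n^{1-p}$ and $I_\gamma\le C\tau_n^{1-\gamma+s-p}$. ∎

## 5 Convergence Analysis

### 5.1 Linearization in an Arbitrary Norm

**Proof of Theorem 2.** Put $\xi_t=\psi(\epsilon_t)$, so that $\ell_{T+1}=\mathcal A\xi$. By symmetry we may write $\epsilon_t=\varsigma_t|\epsilon_t|$, with uniform signs independent of the moduli. Conditioning on the moduli, the bound for $\ell_{T+1}$ follows from (9) and Lemma 4.1.

Let $\delta=\Lambda\sqrt\eta\log T$. The constants below do not depend on $\Lambda$. We first take $\Lambda\ge1$ large. We then take $c$ small enough that Lemma 4.1 applies and $\delta\le1$ is as small as required.

*Step 1: truncation.* Let $\chi$ be the odd function with $\chi'(u)=\min\{1,(2-|u|/\delta)_+\}$. Then $\chi(u)=u$ for $|u|\le\delta$, and $|\chi|\le2\delta$. Set
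$$N_t(u,\epsilon)=a_t\chi(u)-\psi(\chi(u)-\epsilon)-\psi(\epsilon).$$
Its derivative in $u$ is $N_t'=(a_t-\psi'(\chi(u)-\epsilon))\chi'(u)$. By Assumption 1 and the definition of $a_t$,
$$|N_t|\le C\delta,\qquad|N_t'|\le2M,\qquad\operatorname{Lip}_u(N_t')\le C/\delta,\qquad|\mathbb EN_t'(u,\epsilon_t)|\le C\delta.\tag{16}$$

Since $\mathcal G$ is strictly lower triangular, the equations
$$u=\mathcal G(\xi+\zeta),\qquad\zeta_t=N_t(u_t,\epsilon_t)$$
define $u,\zeta\in\mathbb R^T$ recursively, and $u_t$ depends only on $\epsilon_1,\dots,\epsilon_{t-1}$. Both vectors are odd functions of $(\epsilon_1,\dots,\epsilon_T)$.

On the event $\{\max_t|u_t|\le\delta\}$, recursion (13) with input $\xi+\zeta$ is the recursion for $z_t$. On this event, therefore,
$$u_t=z_t(x_t)\quad\text{for all }t,\qquad z_{T+1}-\ell_{T+1}=\mathcal A\zeta.\tag{17}$$

*Step 2: the random curvature averages out.* Let $D$ be the diagonal matrix with entries $D_t=N_t'(u_t,\epsilon_t)$. These entries need not be small, but their conditional means given the past are at most $C\delta$ in modulus.

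Define $\mathcal M=(\mathcal G,\eta^{-1/2}\mathcal A):\mathbb R^T\to\mathbb R^T\oplus\mathcal H_K$. It is deterministic and has rank at most $T$. By Lemma 4.1, $\|\mathcal M\|\le C$ and $\|\mathcal Me_t\|\le C\sqrt\eta$. We have $\mathcal MD\mathcal G=\sum_tD_tB_t$ with $B_t=\mathcal Me_te_t^\top\mathcal G$, and
$$\sum_tB_tB_t^*\preceq C\eta\,\mathcal M\mathcal M^*,\qquad\sum_tB_t^*B_t\preceq C\eta\,\mathcal G^\top\mathcal G.$$
The conditional means of the $D_t$ contribute at most $C\delta\|\mathcal M\|\|\mathcal G\|$ to the norm of $\mathcal MD\mathcal G$. We apply (12) to the centered part. With $q=4\log T$ and $\Lambda$ large, we obtain an event $\Omega$ such that
$$\mathbb P(\Omega^c)\le2Te^{-\delta^2/(C\eta)}\le T^{-q},$$
and on which
$$\|\mathcal GD\mathcal G\|\le C\delta,\qquad\|\mathcal AD\mathcal G\|\le C\delta\sqrt\eta.\tag{18}$$

On $\Omega$, the squares of $\mathcal GD$ and $D\mathcal G$ have norm at most $C\delta\le\frac12$. The identity $(I-X)^{-1}=(I+X)(I-X^2)^{-1}$ shows that $(I-\mathcal GD)^{-1}$ and $(I-D\mathcal G)^{-1}$ have norm at most $C$. Hence the strictly lower triangular matrix
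$$\mathcal R=(I-\mathcal GD)^{-1}\mathcal G=\mathcal G(I-D\mathcal G)^{-1}$$
satisfies
$$\|\mathcal R\|\le C,\qquad[\mathcal R]\le C\sqrt\eta.\tag{19}$$
The first expression for $\mathcal R$ bounds its columns, and the second bounds its rows.

*Step 3: the response to a change of sign.* Define $U_{ts}=\partial_su_t$ and $V_{ts}=\partial_s\zeta_t$. Then $U_{ts}=0$ for $t\le s$, and $V_{ts}=0$ for $t<s$. Applying Taylor's formula for $t>s$ and using (16), we get
$$V=DU+\Theta+Q,\qquad|Q_{ts}|\le CU_{ts}^2/\delta,$$
where $\Theta$ is diagonal and $\|\Theta\|\le C\delta$. We also have $U=\mathcal G(\Xi+V)$ with $\Xi=\operatorname{diag}(-2\xi_t)$. Therefore
$$U=\mathcal R(\Xi+\Theta+Q).\tag{20}$$
Here $D$ and $\mathcal R$ are evaluated at the original noise vector only. The vectors with one reversed sign need not belong to $\Omega$.

We work on $\Omega$. Let $P_k$ be the projection onto the first $k$ coordinates, and put $\varrho_k=[P_kU]$, so that $\varrho_0=0$. Every absolute row sum and column sum of $P_kQ$ is at most $C\varrho_k^2/\delta$. By Schur's test, $\|P_kQ\|\le C\varrho_k^2/\delta$.

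Strict triangularity gives $P_{k+1}\mathcal R=P_{k+1}\mathcal RP_k$. Since $\Xi+\Theta$ is diagonal and bounded, (19) and (20) imply
$$\varrho_{k+1}\le C_1\sqrt\eta+C_1\varrho_k^2/\delta.$$
If $\Lambda\ge4C_1^2$, induction gives $\varrho_k\le2C_1\sqrt\eta$ for all $k$. In particular, $\|Q\|\le C\eta/\delta\le C\delta$. Now
$$\mathcal AV=\mathcal AD\mathcal G(I-D\mathcal G)^{-1}(\Xi+\Theta+Q)+\mathcal A(\Theta+Q).$$
Using (18), we conclude that
$$[U]\le C\sqrt\eta,\qquad\|\mathcal AV\|\le C\delta\sqrt\eta\qquad\text{on }\Omega.\tag{21}$$

For every noise vector we have $|u_t|\le C\sqrt{\eta T}$ and $|\zeta_t|\le C\delta$. So the bounds in (21) hold off $\Omega$ with an extra factor $T$. As $\mathbb P(\Omega^c)\le T^{-q}$, it follows that
$$\big\|[U]\big\|_{L^q}\le C\sqrt\eta,\qquad\mathbb E\|\mathcal AV\|\le C\delta\sqrt\eta.$$

*Step 4: removing the truncation.* Given the moduli, $u_t$ and $\mathcal A\zeta$ are odd functions of the signs, so they have conditional mean zero. Applying (11) conditionally and integrating gives $\|u_t\|_{L^q}\le C\sqrt{q\eta}$. For large $\Lambda$, Markov's inequality yields
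$$\mathbb P\big(\max_t|u_t|>\delta\big)\le T(C/\Lambda)^q\le T^{-3}.$$
Together with (17), this proves the last assertion of the theorem.

By (10) and (9),
$$\mathbb E\|J\mathcal A\zeta\|\le C\log T\;\mathbb E\|J\mathcal AV\varsigma'\|\le Cw(J)\log T\;\mathbb E\|\mathcal AV\|\le C\Lambda\,w(J)\,\eta\log^2T.$$
Finally, $z_{T+1}$ and $\ell_{T+1}$ always have RKHS norm at most $\kappa M\eta T$. The event on which (17) fails therefore contributes at most $C\|J\|\eta T^{-2}\le Cw(J)\eta$. ∎

### 5.2 Decay of the Initial Error

From now on the inputs are random, and Theorem 2 is applied conditionally on them. Constants have the dependence stated in Theorem 3. The initial error need not lie in a region where the loss is convex, so it requires a separate argument.

**Proposition 5.1.** *Under the hypotheses of Theorem 3, there are $\nu>0$ and numbers $o_T\in[0,1]$ tending to zero with the following property. For $T\ge T_0$, with probability at least $1-\varepsilon$,*
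$$\|\Delta_t\|_K\le C\tau_t^{-\nu}\quad\text{for all }t\le T+1,$$
$$\|J\Delta_{T+1}\|\le C\big(C_J\tau_T^{\alpha/2-r}+o_T\|J\|\sqrt\eta\big).$$
*Only the speed at which $o_T$ tends to zero may depend further on $K$ and $\rho$.*

*Proof.* Put $p=\min\{r,\frac1{2(1-\theta)}\}\in(\frac12,1]$. Since $\tau_T\asymp T^{1-\theta}$,
$$\eta\le C\tau_t^{1-2p}\qquad(t\le T+1).\tag{22}$$
If $p<r$, we also have $\eta\asymp\tau_T^{1-2p}$. Let $\delta=C\sqrt\eta\log T$ be the bound from Theorem 2, and let $\mathcal F_t$ be generated by the first $t$ samples.

*Step 1: a supermartingale.* Fix $R>0$ with $R^2\ge4\|f_\rho\|_K^2/\varepsilon$. Define $d_1=-f_\rho$ and $d_{t+1}=d_t-\eta\omega_td_t(x_t)K_{x_t}$, where
$$\omega_t=\begin{cases}\int_0^1\psi'(z_t(x_t)+\lambda d_t(x_t)-\epsilon_t)\,d\lambda,&\text{if }|z_t(x_t)|\le\delta\text{ and }\|d_t\|_K\le R,\\ a(x_t),&\text{otherwise.}\end{cases}$$
Let $\bar\omega_t(x)=\mathbb E[\omega_t\mid\mathcal F_{t-1},x_t=x]$. In the first case, $\bar\omega_t(x)$ is within $M\delta$ of $m_x(d_t(x))/d_t(x)$, read as $a(x)$ when $d_t(x)=0$. Hence, for large $T$ and in both cases,
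$$\bar\omega_t(x)\ge c_0:=\tfrac12\mu(\kappa R),\qquad|\bar\omega_t(x)-a(x)|\le M(\delta+\kappa\|d_t\|_K).\tag{23}$$
Since $|\omega_t|\le M$, once $\eta\kappa^2M^2\le c_0$ we obtain
$$\mathbb E\big[\|d_{t+1}\|_K^2\mid\mathcal F_{t-1}\big]\le\|d_t\|_K^2-c_0\eta\|d_t\|_\rho^2.\tag{24}$$
The maximal inequality for nonnegative supermartingales gives $\mathbb P(\max_t\|d_t\|_K>R)\le\varepsilon/4$. By (8) and Theorem 2, $d_t=\Delta_t$ for all $t\le T+1$ with probability at least $1-\varepsilon/2$.

Put $\varphi_t=(a-\bar\omega_t)d_t$ and $\mathcal B_t=L_K(\bar\omega_td_t)-\omega_td_t(x_t)K_{x_t}$. Then $d_{t+1}=Sd_t+\eta L_K\varphi_t+\eta\mathcal B_t$, so
$$d_{n+1}=-S^nf_\rho+F_n+Y_n,\qquad F_n=\eta\sum_{t\le n}S^{n-t}L_K\varphi_t,\qquad Y_n=\eta\sum_{t\le n}S^{n-t}\mathcal B_t.\tag{25}$$
The $\mathcal B_t$ are martingale differences with $\mathbb E[\|\mathcal B_t\|_K^2\mid\mathcal F_{t-1}]\le C\|d_t\|_\rho^2$. Thus (24) gives $\mathbb E\|Y_n\|_K^2\le C\eta$.

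*Step 2: polynomial decay.* Let $t_j=(2^j-1)\lceil1/\eta\rceil$, so that $\tau_{t_j}\asymp2^j$. Let $N$ be the largest index with $t_N\le T$, and put $E_j=\mathbb E\|d_{t_j+1}\|_K^2$ for $j\le N$. Since $\|\varphi_t\|_\rho\le2M\|d_t\|_\rho$, (24) implies
$$\eta\sum_{t_j<t\le t_{j+1}}\mathbb E\|\varphi_t\|_\rho^2\le C(E_j-E_{j+1})\qquad(j<N).$$
For $j<k\le N$ and $\|h\|_K\le1$, we also have
$$\eta\sum_{t_j<t\le t_{j+1}}\|S^{t_k-t}h\|_\rho^2\le C2^{j-k}.$$
For $j\le k-2$ this follows from Lemma 4.2. For $j=k-1$ it follows from $\sum_{i\ge0}\eta L_aS^{2i}\preceq I$.

We have $\langle S^iL_K\varphi,h\rangle_K=\langle\varphi,S^ih\rangle_\rho$. By duality and the last two displays, the part of $F_{t_k}$ with $t_j<t\le t_{j+1}$ has mean square norm at most $C2^{j-k}(E_j-E_{j+1})$. Now apply Cauchy–Schwarz over $j$, together with (22), (25) and Lemma 4.2. This gives
$$E_k\le C2^{-(2p-1)k}+C\sum_{j<k}2^{(j-k)/2}(E_j-E_{j+1}).$$

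For $0<\nu\le(2p-1)/8$, put $Z=\sum_{k\le N}4^{\nu k}E_k$. Summing the last inequality and then summing by parts, we get
$$Z\le C+C\sum_{j<N}4^{\nu j}(E_j-E_{j+1})\le C+C(1-4^{-\nu})Z,$$
with $C$ independent of $\nu$. Fix $\nu$ small enough to absorb the last term. Then $Z\le C$.

Apply the maximal inequality from each time $t_j+1$, at a level equal to a large multiple of $4^{-\nu j}$, and sum over $j$. For a suitable constant $C_2$, the events
$$\Omega_t=\{\|d_i\|_K\le C_2\tau_i^{-\nu}\text{ for all }i\le t\}\in\mathcal F_{t-1}$$
then satisfy $\mathbb P(\Omega_{T+1})\ge1-\varepsilon/4$. This proves the first assertion.

*Step 3: the full rate.* By (22) and $\nu<p-\frac12$, we have $\delta\le C\tau_t^{-\nu}$. Hence (23) gives
$$\|\varphi_t\|_\rho\le C\tau_t^{-\nu}\|d_t\|_\rho\qquad\text{on }\Omega_t.$$
Define $F_n'$ and $Y_n'$ by inserting $\mathbb 1_{\Omega_t}$ into the $t$-th summands in (25). They agree with $F_n$ and $Y_n$ on $\Omega_{n+1}$. Set
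$$s=p-\nu/2>\tfrac12,\qquad p'=\min\{1,p+\nu/4\},$$
$$q_t^2=\mathbb E\big[\mathbb 1_{\Omega_t}\|d_t\|_\rho^2\big],\qquad\Gamma=\max_{t\le T+1}\tau_t^sq_t.$$
Since $s+\nu>p'$, Minkowski's inequality and Lemma 4.2 give
$$\big(\mathbb E\|F_n'\|_\rho^2\big)^{1/2}\le C\Gamma\tau_n^{-p'},\qquad\big(\mathbb E\|F_n'\|_K^2\big)^{1/2}\le C\Gamma\tau_n^{1/2-p'}.\tag{26}$$
Since $2s>1$, orthogonality, (15) and (22) give
$$\mathbb E\|Y_n'\|_\rho^2\le C\Gamma^2\eta^2\sum_{t\le n}\tau_{n-t}^{-1}\tau_t^{-2s}\le C\Gamma^2\eta\,\tau_n^{-1}\le C\Gamma^2\tau_n^{-2p}.$$
Thus $q_t\le C(1+\Gamma)\tau_t^{-p}$. Also $q_t\le C$ by (24). A weighted geometric mean of these two bounds gives $\Gamma\le C(1+\Gamma)^{s/p}$. As $s<p$, we conclude that $\Gamma\le C$.

*Step 4: conclusion.* By (3) and Lemma 4.2, $\|JS^Tf_\rho\|\le CC_J\tau_T^{\alpha/2-r}$. If $p=r$, then (3), (26) and Hölder's inequality give the same bound for $\mathbb E\|JF_T'\|$. If $p<r$, then $p'>p$, and
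$$\mathbb E\|JF_T'\|\le C\|J\|\tau_T^{1/2-p'}\le C\|J\|\sqrt\eta\,\tau_T^{p-p'}.$$

It remains to improve the bound on $Y_T$. Since $|d_t(x_t)|\le\kappa\|d_t\|_K$,
$$\mathbb E\|S^k\mathcal B_t\|_K^2\le C\operatorname{Tr}(L_KS^{2k})\le C\operatorname{Tr}(L_ae^{-2\eta kL_a}).$$
Fix $j$, and take $T$ so large that $2t_j\le T$. Use this bound for $t\le t_j$ and (24) for $t>t_j$. We obtain
$$\eta^{-1}\mathbb E\|Y_T\|_K^2\le C2^j\operatorname{Tr}(L_ae^{-\eta TL_a})+CE_j,\qquad E_j\le C4^{-\nu j}.$$
The trace tends to zero because $L_a$ is of trace class and $\eta T\to\infty$. Letting $T\to\infty$ and then $j\to\infty$ shows that $\mathbb E\|Y_T\|_K^2=o(\eta)$. Markov's inequality for $JF_T'$ and $Y_T$, with total failure probability $\varepsilon/4$, completes the proof. ∎

**Proof of Theorem 3.** Apply Theorem 2 and Markov's inequality to the first two terms in (7), and Proposition 5.1 to the third. The claim follows because $\|J\|\le\sqrt{\pi/2}\,w(J)$ and $\sqrt\eta\log^2T\le1$ for large $T$. ∎

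### 5.3 Convergence in Law

**Proof of Theorem 1.** The operator $L_a$ is injective, so $\int_0^\infty2L_ae^{-2uL_a}du=I$. The bounds on $\Sigma$ therefore follow from
$$2(\inf v)L_a\preceq L_b\preceq2(\sup v)L_a.$$
By Assumption 2, $\inf v>0$, so $\Sigma$ has a bounded inverse.

Condition (5) says that $\tau_T^{\alpha/2-r}=o(\sqrt\eta)$. By Theorem 2 and Proposition 5.1, whenever $w(J)<\infty$,
$$X_T-\eta^{-1/2}J\ell_{T+1}\longrightarrow0\quad\text{in probability}.\tag{27}$$

*One-dimensional limits.* Fix $h\in\mathcal H_K$, and put $S_t=I-\eta a_tK_{x_t}\otimes K_{x_t}$. Then
$$\langle\ell_{T+1},h\rangle_K=\eta\sum_{t\le T}\psi(\epsilon_t)\,(S_{t+1}\cdots S_Th)(x_t).$$
Reversing the order of the sample shows that $\eta^{-1/2}\langle\ell_{T+1},h\rangle_K$ has the law of
$$\sqrt\eta\sum_{t\le T}\psi(\epsilon_t)h_t(x_t),\qquad\text{where }h_1=h,\quad h_{t+1}=S_th_t.$$
Given the inputs, the summands are independent, centered and uniformly $O(\sqrt\eta)$. Their total variance is
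$$V_T=\eta\sum_{t\le T}b(x_t)h_t(x_t)^2,$$
which is bounded by (14) with $\xi=0$. We claim that $V_T\to\langle\Sigma h,h\rangle_K$ in $L^1$.

We have $h_{t+1}=Sh_t+\eta(L_ah_t-a_th_t(x_t)K_{x_t})$, and the last term is a martingale difference. By (14),
$$\mathbb E\|h_{t+1}-S^th\|_K^2\le C\eta^2\sum_{i\le t}\mathbb Eh_i(x_i)^2\le C\eta\|h\|_K^2.$$
Fix $s>0$ and let $n=\lfloor s/\eta\rfloor$. In the first $n$ terms of $V_T$, replacing $h_t$ by $S^{t-1}h$ costs $O(s\sqrt\eta)$ in $L^1$. The resulting sum has independent terms and variance $O(s\eta)$. Its mean converges to
$$\int_0^s\langle L_be^{-uL_a}h,e^{-uL_a}h\rangle_K\,du.$$
By (14), the remaining terms of $V_T$ sum to at most $C\|h_{n+1}\|_K^2$. The mean of this bound tends to $C\|e^{-sL_a}h\|_K^2$, which vanishes as $s\to\infty$ by injectivity. This proves the claim.

The Lindeberg theorem, applied conditionally on the inputs, now gives
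$$\eta^{-1/2}\langle\ell_{T+1},h\rangle_K\Longrightarrow\mathcal N(0,\langle\Sigma h,h\rangle_K).$$
For $\phi\in\mathbb B^*$, the map $\phi\circ J$ has finite width and satisfies (3) with the same $\alpha$. Applying (27) to this map shows that, for every $J$,
$$\phi(X_T)\Longrightarrow\mathcal N\big(0,\langle\Sigma J^*\phi,J^*\phi\rangle_K\big).\tag{28}$$

*The equivalence.* Suppose that $J$ is radonifying. By Theorem 2, for all large $T$ and all $n$,
$$\mathbb E\|\eta^{-1/2}J(I-\Pi_n)\ell_{T+1}\|\le Cw(J(I-\Pi_n)).$$
The right side tends to zero as $n\to\infty$. For fixed $n$, the variables $\eta^{-1/2}J\Pi_n\ell_{T+1}$ lie in a finite-dimensional space and are bounded in $L^1$. Hence the sequence $\eta^{-1/2}J\ell_{T+1}$ is tight. By (27) and (28), $X_T$ converges to the stated Gaussian law. So statement 1 implies statement 2.

Statement 2 implies statement 3 by Prokhorov's theorem.

If $(X_T)$ is tight, then by (28) any subsequential limit is a Gaussian Borel measure with covariance $(J\Sigma^{1/2})(J\Sigma^{1/2})^*$. Thus $J\Sigma^{1/2}$ is radonifying. Composing with $\Sigma^{-1/2}$ shows that $J$ is radonifying. ∎

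**Proof of Corollary 1.** The functions $a$, $b$ and $v$ are now constant. By Theorem 2 and Proposition 5.1,
$$\frac1T\sum_{t\le T}|f_t(x_t)-f_\rho(x_t)|\le\max_{t\le T}|z_t(x_t)|+\frac\kappa T\sum_{t\le T}\|\Delta_t\|_K\longrightarrow0$$
in probability. Both $\psi^2$ and $\psi'$ are even, bounded and Lipschitz. The law of large numbers therefore gives $\hat v\to b/(2a)=v$ in probability. Theorem 1 and Slutsky's lemma yield
$$\frac{\|f_{T+1}-f_\rho\|_\infty}{\sqrt{\eta\hat v}}\Longrightarrow\|G\|_\infty.$$
The norm of a nonzero centered Gaussian element of a separable Banach space has a continuous distribution function [15]. Hence the coverage probability converges to $1-\varepsilon$. ∎
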